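\documentclass[11pt, onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\unif}{\mathsf{unif}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\rng}[1]{\llbracket 1,#1\rrbracket}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Pr}{\mathbb{P}}
\allowdisplaybreaks

\title{Perfectly Uniform Encoder Outputs\\ without Common Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Encoders that observe dependent sources normally produce dependent messages. Vellambi, Kliewer and Bloch proposed to remove this dependence by giving up some source symbols and using their G\'{a}cs-K\"{o}rner common part as a shared seed. This work asks whether a common part is needed at all. For every dependent pair of finite-alphabet memoryless sources, we construct privately randomized encoders whose outputs are exactly independent and uniform, and which read and send $n^{1+o(1)}$ symbols to convey the first $n$ source pairs with vanishing block error. For a fixed positive symbol error, $O(n)$ symbols suffice. Deterministic encoders attain the same orders with near-uniform outputs. For dependent sources with full support, exact uniformity and small error force $\Omega(n)$ symbols to be given up. The codes do not operate at the Slepian-Wolf rates.
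\end{abstract}

\section{Introduction}
A deterministic lossless code for a non-uniform memoryless source cannot have a near-uniform output~\cite{Hayashi}. For one source, this is repaired by a short seed shared with the decoder~\cite{CVBK}, or by private randomness, as in homophonic coding~\cite{JKM}. For two sources the problem is harder. Jointly uniform outputs are independent, and yet the decoder has to turn them into dependent sequences. As we shall see, private randomness cannot achieve this in general.

Vellambi, Kliewer and Bloch~\cite{VKB} approached the difficulty through a variant of the Slepian-Wolf problem, in which the encoders read $m$ source pairs and the decoder recovers only the first $n$. We call the other $m-n$ pairs the \emph{tail}. Their encoders extract a shared seed from the G\'{a}cs-K\"{o}rner common part of the tail, and \cite[Theorem~2]{VKB} asserts that jointly near-uniform outputs are then possible at the Slepian-Wolf rates with $m/n$ close to one.\footnote{We do not use this theorem, and we could not verify its decoding step. The codewords searched there are drawn conditionally on the codeword for the common part $U$. Unique decoding therefore appears to require $R_x'<I(X;Y|U)$, whereas \cite[(29)]{VKB} sets $R_x'>I(X;Y|U)$.} Sources without a common part are left open. These include all sources with full support, and they do not let the encoders agree reliably on even one random bit, however long the tail is~\cite{Wit}.

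For such sources there is a question that comes before any question about rates. Can they be recovered from jointly uniform outputs \emph{at any price}, and if so, how long must the tail be? We know of no earlier construction, even for a doubly symmetric binary source. We prove the following for finite alphabets.

\noindent $\bullet$ \underline{\textit{Achievability:}} Any dependence is enough. With private randomness, the outputs can be made \emph{exactly} jointly uniform. The number of pairs read and the number of bits sent are $O(n)$ for any fixed positive symbol error, and
\[
n\cdot 2^{O((\log n)^{2/3}(\log\log n)^{1/3})}=n^{1+o(1)}
\]
for block error $1/n$. Deterministic encoders attain the same orders with near-uniform outputs. These results extend to any fixed number of sources whose graph of pairwise dependence is connected.

\noindent $\bullet$ \underline{\textit{Need for the tail:}} For two dependent sources with full support, codes without a tail cannot have both small block error and near-uniform outputs. Exact uniformity with small symbol error needs a tail of length $\Omega(n)$. For these sources and exact uniformity, the orders above are thus optimal, up to the factor $n^{o(1)}$ in the case of block error.

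Achievability is the main contribution, and the two lower bounds are short arguments that calibrate it. Our constants are large. In particular, we do not decide whether near-uniform outputs are possible at the Slepian-Wolf rates with $m/n\to1$.

Correlated samples are known to substitute for common randomness in several communication problems~\cite{BGI,CGMS}, where nothing is required of the law of the messages. Here the law is prescribed. It is not hard to get an error that decays polynomially in the tail length. One encoder points at an extreme sample, as in~\cite{HS}, and the two run the private protocol of Feige, Kilian and Naor~\cite{FKN} at that position. This gives $m=n^{c}$, with an exponent that grows as the dependence weakens. The obstacle to doing better is that the redundancy of an ordinary error-correcting code is itself a departure from uniformity.

Instead, we let the encoders describe each error by an exactly uniform word, send that word by the same noisy method, and recurse. This resembles iterative coding with feedback~\cite{OW}, with two differences. First, no round is reliable. The recursion converges because a corrupted description is still uniform, and so almost always reads ``no error.'' Second, there is no feedback, and neither encoder knows the error that is being described. They compute its description jointly, using a version with uniform messages of the conditional disclosure protocol of Liu, Vaikuntanathan and Wee~\cite{LVW}, which builds on~\cite{DG,Gro}.

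Section~\ref{sec-not} fixes notation and Section~\ref{sec-def} formulates the problem. Section~\ref{sec-main} states and proves the theorems, and Section~\ref{sec-req} collects the lemmas on which they rest.

\section{Notation}\label{sec-not}
We write $\rng{n}$ for $\{1,\ldots,n\}$, $\unif(\mathcal S)$ for the uniform pmf on $\mathcal S$, and $\mathbb V(p,q)\triangleq\sum_s|p(s)-q(s)|$. Logarithms are to base two, and $h_b$ is the binary entropy function. The pairs $(X_i,Y_i)$ are i.i.d.\ with pmf $\Q_{XY}$ on a finite set $\X\times\Y$. Constants in $O(\cdot)$ depend only on the source pmf. A map between finite sets is \emph{balanced} if all points of its codomain have equally many preimages. Elements of $\Z_6$ are reduced modulo $2$ or $3$ when the context requires it. For $0<\delta\le 1/4$, put
\begin{align}
\kappa(\delta)\triangleq\Big(\log\frac1\delta\Big)^{2/3}\Big(\log\log\frac1\delta\Big)^{1/3}.
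\end{align}

\section{Problem Definition}\label{sec-def}
The first definition is the setting of \cite[Theorem~2]{VKB}, with private randomness allowed and with no prior limit on the tail or the rates.

\begin{definition}\label{def-code}
For $m\ge n$, an \emph{$(n,m)$ code} consists of encoders $A=f_X(X^m,R_X)\in\A$ and $B=f_Y(Y^m,R_Y)\in\B$, and a decoder $(\hat X^n,\hat Y^n)=g(A,B)$. The private variables $R_X$ and $R_Y$ are independent of each other and of the sources. The code is \emph{deterministic} if they are constant. Its \emph{length} is $\log(|\A||\B|)$. It is \emph{$\varepsilon$-uniform} if
\begin{align}
\mathbb V\big(Q_{AB},\unif(\A\times\B)\big)\le\varepsilon,
\end{align}
and \emph{perfectly uniform} if it is $0$-uniform. Its \emph{symbol error} is $\max_{i\le n}\Pr[(\hat X_i,\hat Y_i)\ne(X_i,Y_i)]$, and its \emph{block error} is $\Pr[(\hat X^n,\hat Y^n)\ne(X^n,Y^n)]$.
\end{definition}

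All our codes are assembled from one operation. In a \emph{lookup}, the $X$-encoder holds $\alpha\in\Z_6$, the $Y$-encoder holds a function $\phi:\Z_6\to\Z_6$, and the decoder is to learn the \emph{value} $\phi(\alpha)$.

\begin{definition}\label{def-lookup}
In a \emph{lookup scheme} with error $\delta$, each encoder computes an output from its lookup input, its own source symbols and its private randomness, in such a way that the following hold.
\begin{enumerate}
\item[(L1)] For fixed $(\alpha,\phi)$, the pmf of the pair of outputs depends only on $z=\phi(\alpha)$. We denote it by $P(\cdot|z)$.
\item[(L2)] The average $\frac16\sum_zP(\cdot|z)$ is uniform on the product of the two output alphabets.
\item[(L3)] When $z$ is uniform, a decoder recovers it from the outputs with probability at least $1-\delta$.
\end{enumerate}
The \emph{cost} of the scheme is the number of source pairs read, plus the logarithms of the alphabet sizes of the two outputs and the two private variables.
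\end{definition}

Lookup schemes compose. Suppose that the encoders compute the inputs to $L$ lookups from their respective data, which may be dependent, and let $Z^L$ be the values. Let each lookup be run on fresh source pairs with fresh randomness. By (L1), given all earlier data, the outputs have pmf
\begin{align}
P(\cdot|Z_1)\times\cdots\times P(\cdot|Z_L).\label{eq-comp}
\end{align}
Consequently, if $Z^L\sim\unif(\Z_6^L)$, all outputs are jointly uniform, and each $Z_i$ is decoded with error at most $\delta$.

\section{Main Results}\label{sec-main}
\subsection{Lookups at Subpolynomial Cost}

\begin{theorem}\label{thm-lookup}
If $X$ and $Y$ are dependent, then for every $\delta\in(0,1/4]$ there is a lookup scheme with error $\delta$ and cost $2^{O(\kappa(\delta))}$.
\end{theorem}
\begin{IEEEproof}
Fix an integer $\ell\ge2$. Let $\nu$ be the pmf on $\Z_6$ with $\nu(e)=3^{-\ell}$ for $e\ne0$, and let $\eta\triangleq1-\nu(0)=5\cdot3^{-\ell}$. Fix a map $\chi:\Z_3^\ell\to\Z_6$ under which each non-zero element has exactly one preimage. Then $\chi$ carries $\unif(\Z_3^\ell)$ to $\nu$. Put $\T\triangleq\Z_6^2$. We use two tools from Section~\ref{sec-req}.
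\begin{itemize}
\item Lemma~\ref{lem-noisy} gives a \emph{noisy lookup} of cost $2^{O(\ell)}$. The $X$-encoder sends a table $T\in\T^N$, where $N=2^{O(\ell)}$. The $Y$-encoder sends an index $J\in\rng{N}$ and a function $\psi$. The transcript $M=(T,J,\psi)$ has a \emph{reading} $\mathsf r(T_J,\psi)\in\Z_6$, which is a balanced function of $M$. For all inputs, the error
\begin{align}
E\triangleq\mathsf r(T_J,\psi)-\phi(\alpha)\label{eq-E}
\end{align}
has pmf $\nu$. Given $E$, the transcript is uniform among those with reading $\phi(\alpha)+E$.
\item Lemma~\ref{lem-select} gives a \emph{selection procedure}. Suppose that the $X$-encoder holds $(T,\alpha)$, and that the $Y$-encoder holds $J$ and a function $\omega:\T\times\Z_6\to\Z_3$. They can then set up $L=2^{O(\sqrt{\ell\log\ell})}$ lookups whose vector of values is uniform on $\Lambda_{T,J}^{-1}(\omega(T_J,\alpha))$. Here $\Lambda_{T,J}:\Z_6^L\to\Z_3$ is balanced and depends only on $(T,J)$.
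\end{itemize}

\emph{Construction.} We define schemes $\Pi_0,\Pi_1,\ldots$ recursively. The scheme $\Pi_0$ is the noisy lookup, and its decoder returns the reading. For $d\ge1$, the scheme $\Pi_d$ operates as follows.
\begin{enumerate}
\item The encoders run the noisy lookup on $(\alpha,\phi)$ and send $M=(T,J,\psi)$.
\item For each $e\in\Z_6$, the $Y$-encoder draws $W_e\sim\unif(\chi^{-1}(e))$. For $i\in\rng{\ell}$, it defines $\omega_i(\tau,a)$ as the $i$th digit of $W_{\mathsf r(\tau,\psi)-\phi(a)}$. By \eqref{eq-E}, $\omega_i(T_J,\alpha)$ is the $i$th digit of $W\triangleq W_E$.
\item The encoders apply the selection procedure independently to $\omega_1,\ldots,\omega_\ell$. This sets up $C\triangleq\ell L$ lookups, with values $Z^C$. Each of them is run with a fresh copy of $\Pi_{d-1}$.
\end{enumerate}
Neither encoder uses anything held by the other. Let $\Lambda_M:\Z_6^C\to\Z_3^\ell$ apply $\Lambda_{T,J}$ to each of the $\ell$ groups of $L$ values. This map is balanced, and $\Lambda_M(Z^C)=W$. The decoder obtains estimates $\hat Z^C$ from the copies of $\Pi_{d-1}$, and returns
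\begin{align}
\hat z\triangleq\mathsf r(T_J,\psi)-\hat E,\qquad\text{where }\hat E\triangleq\chi\big(\Lambda_M(\hat Z^C)\big).\label{eq-dec}
\end{align}

\emph{Properties (L1) and (L2).} Both hold for $\Pi_0$. Assume that they hold for $\Pi_{d-1}$, with pmfs $P_{d-1}(\cdot|z)$. For inputs with $\phi(\alpha)=z$, the two tools and \eqref{eq-comp} show that the outputs of $\Pi_d$ can be generated by drawing, in turn,
\begin{itemize}
\item $E\sim\nu$;
\item $M$ uniformly among the transcripts with reading $z+E$;
\item $W$ uniformly in $\chi^{-1}(E)$;
\item $Z^C$ uniformly in $\Lambda_M^{-1}(W)$;
\item the outputs of the $C$ copies from $\prod_iP_{d-1}(\cdot|Z_i)$.
\end{itemize}
This description involves the inputs only through $z$, which proves (L1). Now let $z$ be uniform. Then $M$ is uniform and independent of $E$. Hence $W$ is uniform and independent of $M$. Since $\Lambda_M$ is balanced, $Z^C$ is also uniform and independent of $M$. Property (L2) for $\Pi_{d-1}$ now gives (L2) for $\Pi_d$.

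\emph{Error probability.} Let $z$ be uniform. The noisy lookups in $\Pi_d$ form a $C$-ary tree of depth $d$. Each node $v$ has a true error $E_v$ as in \eqref{eq-E} and an estimate $\hat E_v$ as in \eqref{eq-dec}, with $\hat E_v=0$ at the leaves. We need two facts.
\begin{enumerate}
\item[(i)] The $E_v$ are i.i.d.\ with pmf $\nu$.
\item[(ii)] The $\hat E_v$ at the internal nodes are i.i.d.\ with pmf $\nu$.
\end{enumerate}
Nothing is claimed about the joint law of the two families. For (i), order the nodes with parents before children. Each noisy lookup uses fresh source pairs and randomness, so its error has pmf $\nu$ given everything generated earlier.

For (ii), we use only that the outputs are jointly uniform, which is (L2). We show by induction on $d$ that (ii) holds and that $\hat z$ is uniform and independent of the whole family $(\hat E_v)$. This is clear for $d=0$. For $d\ge1$, let $\mathcal E$ be the family of estimates strictly below the root. The transcript $M$ and the outputs of the $C$ subtrees are independent and uniform. By induction, $M$, $\hat Z^C$ and $\mathcal E$ are therefore mutually independent, $\hat Z^C$ is uniform, and the members of $\mathcal E$ at internal nodes are i.i.d.\ with pmf $\nu$. Since every $\Lambda_M$ is balanced, the root estimate $\hat E$ has pmf $\nu$ and is independent of $(M,\mathcal E)$. The reading of $M$ is then uniform and independent of $(\hat E,\mathcal E)$, and by \eqref{eq-dec} so is $\hat z$. This completes the induction.

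Call a node \emph{wrong} if $\hat E_v\ne E_v$, which happens exactly when its value is decoded incorrectly. If no child of an internal node is wrong, then $\hat Z^C=Z^C$ at that node, and so $\hat E=\chi(W)=E$. Hence, if the root is wrong, some path from the root to a leaf consists of wrong nodes. At each of the $d$ internal nodes on this path, $E_v\ne0$ or $\hat E_v\ne0$. One of the two families is thus non-zero on at least $d/2$ of these nodes. A union bound over the path, the family and the set of nodes gives, by (i) and (ii),
\begin{align}
\Pr[\hat z\ne z]\le C^d\cdot2\cdot2^d\,\eta^{d/2}=2\big(2C\sqrt\eta\,\big)^d.\label{eq-err}
\end{align}

\emph{Choice of parameters.} We have $\log C=O(\sqrt{\ell\log\ell})$ and $\sqrt\eta=\sqrt5\cdot3^{-\ell/2}$. So there is an $\ell_0\ge 2$, depending only on the source, such that $2C\sqrt\eta\le2^{-\ell/2}$ for all $\ell\ge\ell_0$. With $\lambda\triangleq\log(1/\delta)$, take
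\begin{align}
\ell=\max\{\ell_0,\lceil\kappa(\delta)\rceil\},\qquad d=\lceil2(\lambda+1)/\ell\rceil.
\end{align}
Then \eqref{eq-err} is at most $\delta$. The tree has at most $2C^d$ nodes. Each node costs $2^{O(\ell)}$, including the randomness used in steps 2 and 3. The logarithm of the total cost is therefore
\begin{align}
O\big(\ell+d\sqrt{\ell\log\ell}\big)=O\Big(\ell+\lambda\sqrt{(\log\ell)/\ell}\Big)=O(\kappa(\delta)).
\end{align}
\end{IEEEproof}

Property (L1) is perfect privacy in the model of \cite{FKN}. Theorem~\ref{thm-lookup} thus also provides a perfectly private protocol in that model, with samples of an arbitrary dependent source in place of common randomness.

\subsection{Perfectly Uniform Distributed Coding}

\begin{theorem}\label{thm-main}
Let $X$ and $Y$ be dependent. There is a constant $c$, depending only on $\Q_{XY}$, such that the following hold for all $n\in\mathbb N$ and all $\delta,\varepsilon\in(0,1/4]$.
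\begin{enumerate}
\item[(a)] There is a perfectly uniform $(n,m)$ code with symbol error at most $\delta$, for which both $m$ and the length are at most $n2^{c\kappa(\delta)}$.
\item[(b)] There is a perfectly uniform $(n,m)$ code with block error at most $\delta$, for which both $m$ and the length are at most $n2^{c\kappa(\delta/n)}$.
\item[(c)] Both statements hold for deterministic $\varepsilon$-uniform codes, with the error bound increased by $\varepsilon$ and the bound on $m$ increased by $c\log(1/\varepsilon)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We first prove (a) for $n=1$. Partition $[0,1)$ into intervals $I(x,y)$ of lengths $\Q_{XY}(x,y)$. Partition it also into $6^D$ equal cells indexed by $\Z_6^D$, where $D\triangleq\lceil\log_6(2|\X||\Y|/\delta)\rceil$. For every $(x,y)$, the $Y$-encoder draws the index $w(x,y)$ of the cell containing a uniform point of $I(x,y)$. If that interval is empty, it sets $w(x,y)=0$.

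The word $w(X_1,Y_1)$ indexes the cell of a uniform point of $[0,1)$, and so it is exactly uniform. At most $|\X||\Y|$ cells meet more than one interval. Hence this word determines $(X_1,Y_1)$, except with probability at most $\delta/2$.

For each digit $i\in\rng{D}$, the $Y$-encoder draws $(r_{i,x})_{x\in\X}$ uniformly among the vectors over $\Z_6$ with sum zero. For each $(i,x)$, the encoders set up the lookup
\begin{align}
\alpha=\mathbf 1\{X_1=x\},\qquad\phi(a)=a\,w_i(x,Y_1)+r_{i,x}.
\end{align}
Given $(X_1,Y_1)$ and $w$, the values $(Z_{i,x})$ are uniform subject to $\sum_xZ_{i,x}=w_i(X_1,Y_1)$ for all $i$. As $w(X_1,Y_1)$ is uniform, these $D|\X|$ values are jointly uniform.

Run the lookups on the tail, using Theorem~\ref{thm-lookup} with error $\delta'\triangleq\delta/(2D|\X|)$. By \eqref{eq-comp}, the outputs are perfectly uniform, and all values are recovered with probability at least $1-\delta/2$. Since $D=O(\log(1/\delta))$ and $\kappa(\delta')=O(\kappa(\delta))$, the whole code has cost $K=2^{O(\kappa(\delta))}$, measured as in Definition~\ref{def-lookup}.

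For general $n$, use $n$ copies of this code with disjoint tails and independent private variables. This proves (a), and (b) follows by applying (a) with $\delta/n$.

For (c), note that $R_X$ and $R_Y$ take at most $2^{nK}$ values each. Neither source is constant, because they are dependent. Thus the largest atom of $t$ symbols of either source decays exponentially in $t$. By Lemma~\ref{lem-sim}, a function of $t=O(nK+\log(1/\varepsilon))$ additional $X$-symbols has pmf within $\varepsilon/2$ of that of $R_X$. As in \cite{VKB}, we obtain a substitute for $R_Y$ from $Y$-symbols at other positions, so that the two substitutes are independent. The joint pmf of the private variables and the source pairs used before changes by at most $\varepsilon$. This proves (c), after enlarging $c$.
\end{IEEEproof}

\subsection{More than Two Sources}
Definition~\ref{def-code} extends directly to $s$ sources with one encoder each. Uniformity then refers to all $s$ outputs jointly.

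\begin{theorem}\label{thm-many}
Let $X^{(1)},\ldots,X^{(s)}$, $s\ge2$, be jointly memoryless sources on finite alphabets. Join $i$ and $j$ by an edge if $X^{(i)}$ and $X^{(j)}$ are dependent. If this graph is connected, all conclusions of Theorem~\ref{thm-main} hold, with $c$ depending on the joint pmf.
\end{theorem}
\begin{IEEEproof}
Fix a spanning tree, and suppose that encoder $i$ holds $u_i\in\Z_6$. Let it split $u_i$ into uniformly random additive shares, one for each tree edge at $i$. On each edge, set up a lookup whose value is the sum of the two shares. The vector of edge values is uniform on a coset of the subgroup generated by the differences of the unit vectors of adjacent edges. By connectivity, this subgroup consists of all vectors with sum zero. The edge values are therefore uniform subject to having the sum $\sum_iu_i$. By Theorem~\ref{thm-lookup} and \eqref{eq-comp}, it remains to describe one source symbol by $O(\log(1/\delta))$ jointly uniform sums of this kind.

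For each $i\in\rng{s}$ and each prefix $x=(x^{(1)},\ldots,x^{(i-1)})$, form a word in $\Z_6^D$ by adding the following contributions, with fresh randomness for each word.
\begin{itemize}
\item Encoder $i$ partitions $[0,1)$ according to the pmf of $X^{(i)}$ given $x$. It contributes the cell index of a uniform point in the interval of its own symbol, or zero if that interval is empty or undefined.
\item Encoder $j<i$ contributes zero if $X^{(j)}=x^{(j)}$, and a uniform word otherwise.
\item Encoder $j>i$ contributes zero.
\end{itemize}
Condition on the true prefix and on all words of the levels below $i$. The level-$i$ word for the true prefix is uniform, and every other level-$i$ word contains an independent uniform summand. So all the words are jointly uniform. The decoder recovers the symbols in order, at each level reading the word of the prefix decoded so far. For a suitable $D=O(\log(1/\delta))$, this fails on correct words with probability at most $\delta/2$. The rest of the proof is that of Theorem~\ref{thm-main}.
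\end{IEEEproof}

\subsection{The Need for a Tail}
We return to two sources. Define
\begin{align}
\gamma\triangleq H(X,Y)-\min_\pi\sum_{x,y}\pi(x,y)\log\frac1{\Q_{XY}(x,y)},
\end{align}
where $\pi$ ranges over the pmfs on $\supp(\Q_{XY})$ with marginals $\Q_X$ and $\Q_Y$. Cross-entropies optimized over couplings were used by Yu and Tan~\cite{YT} for a different exact simulation problem.

\begin{theorem}\label{thm-conv}
Let $X$ and $Y$ be dependent, and let $\Q_{XY}$ have full support.
\begin{enumerate}
\item[(a)] There is a $c_0>0$, depending only on $\Q_{XY}$, such that every $\varepsilon$-uniform $(n,n)$ code with block error $\delta$ has $\varepsilon+2\delta\ge c_0$.
\item[(b)] We have $0<\gamma<H(X,Y)$, and every perfectly uniform $(n,m)$ code with symbol error at most $\delta\le1/2$ satisfies
\begin{align}
\frac mn\ge\frac{H(X,Y)-h_b(\delta)-\delta\log(|\X||\Y|)}{H(X,Y)-\gamma}.
\end{align}
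In particular, $m-n=\Omega(n)$ for all sufficiently small $\delta$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The positive matrix $\Q_{XY}$ has rank at least two. So there are letters $x_0,x_1,y_0,y_1$ with
\begin{align}
\Gamma\triangleq\frac{\Q_{XY}(x_0,y_0)\,\Q_{XY}(x_1,y_1)}{\Q_{XY}(x_0,y_1)\,\Q_{XY}(x_1,y_0)}>1.
\end{align}
Every $(n,m)$ code induces a joint pmf of the form
\begin{align}
P(x^m,y^m,a,b)=\Q_{XY}^{\otimes m}(x^m,y^m)\,P(a|x^m)\,P(b|y^m).\label{eq-fact}
\end{align}

(a) Let $\mu\triangleq\min\Q_{XY}(x,y)$ and $\zeta\triangleq\sqrt{\varepsilon+2\delta}$. We may assume $\zeta<\mu/4$. Let $\tilde P$ be the pmf obtained by drawing $(a,b)$ uniformly and setting $(x^n,y^n)=g(a,b)$. Then $\mathbb V(P,\tilde P)\le\zeta^2$. Call a point of $\supp(P)$ \emph{good} if $|\tilde P/P-1|\le\zeta$ there. By Markov's inequality, the other points have $P$-probability at most $\zeta$. At a good point $\tilde P$ is positive, and hence equal to $1/(|\A||\B|)$.

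Draw the source pairs at positions $2,\ldots,n$. For $i,j\in\{0,1\}$, run the $X$-encoder with first symbol $x_i$ to get $A_i$, and the $Y$-encoder with first symbol $y_j$ to get $B_j$, all with independent randomness. For each $(i,j)$, the resulting point has pmf $P$ conditioned on $(X_1,Y_1)=(x_i,y_j)$. It thus fails to be good with probability at most $\zeta/\mu<1/4$. So in some outcome all four points are good. By \eqref{eq-fact}, their probabilities $P_{ij}$ satisfy
\begin{align}
\Gamma=\frac{P_{00}P_{11}}{P_{01}P_{10}}\le\Big(\frac{1+\zeta}{1-\zeta}\Big)^2,
\end{align}
which bounds $\zeta$ away from zero.

(b) Starting from $\Q_{XY}$, add a small mass at $(x_0,y_0)$ and at $(x_1,y_1)$, and remove the same mass at $(x_0,y_1)$ and at $(x_1,y_0)$. This preserves the marginals and lowers the cross-entropy, since $\Gamma>1$. Hence $\gamma>0$. Also $\gamma<H(X,Y)$, since all entries of $\Q_{XY}$ are below one.

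The outputs are independent, so $P(a)P(b)\ge P(x^m,y^m,a,b)$. By \eqref{eq-fact}, whenever $P(a|x^m)P(b|y^m)>0$,
\begin{align}
\log\frac{P(a|x^m)}{P(a)}+\log\frac{P(b|y^m)}{P(b)}\le\log\frac1{\Q_{XY}^{\otimes m}(x^m,y^m)}.
\end{align}
Average this over $\pi^{\otimes m}(x^m,y^m)P(a|x^m)P(b|y^m)$ for a minimizing $\pi$. The result is
\begin{align}
I(X^m;A)+I(Y^m;B)\le m\big(H(X,Y)-\gamma\big).
\end{align}
The left side equals $I(X^m,Y^m;A,B)$, because $A$ and $B$ are independent both unconditionally and given the sources. It is therefore at least $\sum_{i\le n}I(X_i,Y_i;A,B)$. Fano's inequality completes the proof.
\end{IEEEproof}

\section{Required Results}\label{sec-req}

\begin{lemma}\label{lem-point}
Let $X$ and $Y$ be dependent, let $\K$ be a set of size $q=6^7$, and let $\theta=6\cdot3^{-\ell}$ with $\ell\ge2$. For some $N=2^{O(\ell)}$, using $2^{O(\ell)}$ source pairs and private variables whose alphabets have logarithmic size $2^{O(\ell)}$, the $X$-encoder can compute $K^N\in\K^N$ and the $Y$-encoder can compute $(J,\hat K)\in\rng{N}\times\K$ such that
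\begin{align}
(K^N,J,\hat K)\sim(1-\theta)\,\unif\big(\{(k^N,j,\hat k):\hat k=k_j\}\big)+\theta\,\unif\big(\K^N\times\rng{N}\times\K\big).\label{eq-mix}
\end{align}
\end{lemma}
\begin{IEEEproof}
By dependence, there are letters $x_*,y_*$ with $\beta\triangleq\Q_{X|Y}(x_*|y_*)-\Q_X(x_*)>0$. For $t\ge4$, put $N\triangleq\lceil t\,\Q_Y(y_*)^{-t}\rceil$. Take $Nq$ disjoint blocks of $t$ source pairs, indexed by $(j,k)\in\rng{N}\times\K$. The $X$-encoder lets $K_j$ be the $k$ for which block $(j,k)$ has the most occurrences of $x_*$. The $Y$-encoder lets $(J,\hat K)$ index the block, among all $Nq$, with the most occurrences of $y_*$. Each encoder breaks ties by a private uniformly random ordering of the blocks.

The experiment is invariant under permuting the indices $j$, and under permuting the labels $k$ separately for each $j$. These permutations have exactly two orbits on the triples $(k^N,j,\hat k)$, namely $\{\hat k=k_j\}$ and its complement. The pmf of $(K^N,J,\hat K)$ is constant on each orbit. It therefore has the form \eqref{eq-mix}, with $\theta_0\triangleq\frac q{q-1}\Pr[\hat K\ne K_J]$ in place of $\theta$.

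Call a block \emph{high} if the frequency of $x_*$ in it is at least $\Q_X(x_*)+\beta/2$. If $\hat K\ne K_J$, one of the following events occurs.
\begin{itemize}
\item No block has all its $Y$-symbols equal to $y_*$. This has probability $(1-\Q_Y(y_*)^t)^{Nq}\le e^{-t}$.
\item Block $(J,\hat K)$ has all its $Y$-symbols equal to $y_*$, but is not high. Conditioning on the data of the $Y$-encoder and applying Hoeffding's inequality bounds the probability by $e^{-\beta^2t/2}$.
\item Some block $(J,k)$ with $k\ne\hat K$ is high. A fixed block is high with probability at most $e^{-\beta^2t/2}$. Given that it is, the other $Nq-1$ blocks are equally likely to be chosen by the $Y$-encoder. So this event has probability at most $Nq\cdot\frac{q-1}{Nq-1}\,e^{-\beta^2t/2}\le q\,e^{-\beta^2t/2}$.
\end{itemize}
Thus $\theta_0\le\theta$ for some $t=O(\ell)$. Finally, the $Y$-encoder keeps $\hat K$ with probability $(1-\theta)/(1-\theta_0)$, and otherwise replaces it by a uniform element of $\K$. This gives \eqref{eq-mix}.
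\end{IEEEproof}

\begin{lemma}\label{lem-noisy}
Let $X$ and $Y$ be dependent and let $\ell\ge2$. For $\tau=(\tau',\tau'')\in\T=\Z_6^2$ and $\psi:\Z_6\to\Z_6$, put $\mathsf r(\tau,\psi)\triangleq\psi(\tau')-\tau''$. For some $N=2^{O(\ell)}$ and at cost $2^{O(\ell)}$, encoders holding $\alpha$ and $\phi$ can output $T\in\T^N$ and $(J,\psi)$, respectively, with the following properties. The error $E=\mathsf r(T_J,\psi)-\phi(\alpha)$ takes each non-zero value with probability $3^{-\ell}$. Given $E$, the triple $(T,J,\psi)$ is uniform subject to $\mathsf r(T_J,\psi)=\phi(\alpha)+E$.
\end{lemma}
\begin{IEEEproof}
Apply Lemma~\ref{lem-point}, taking for $\K$ the set of pairs $(a,p)$ with $a\in\Z_6$ and $p:\Z_6\to\Z_6$. Write $K_j=(a_j,p_j)$ and $\hat K=(\hat a,\hat p)$. Following \cite{FKN}, set
\begin{align}
T_j\triangleq\big(\alpha+a_j,\ p_j(\alpha+a_j)\big),\qquad\psi(\cdot)\triangleq\phi(\cdot-\hat a)+\hat p(\cdot).
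\end{align}
Under the second component of \eqref{eq-mix}, the triple $(T,J,\psi)$ is uniform. Under the first, $J$ is uniform. Given $J$, the entries $T_j$ with $j\ne J$, the first coordinate of $T_J$, and $\psi$ are independent and uniform. The second coordinate of $T_J$ is determined by $\mathsf r(T_J,\psi)=\phi(\alpha)$. So under the first component the triple is uniform subject to this equation. Since $\mathsf r(T_J,\psi)$ is a balanced function of the triple and $\theta/6=3^{-\ell}$, the claim follows.
\end{IEEEproof}

\begin{lemma}[Grolmusz \cite{Gro}, in the form used in \cite{DG}]\label{lem-mv}
For every $N\ge4$, there are $h=2^{O(\sqrt{\log N\log\log N})}$ and vectors $u_1,\ldots,u_N,v_1,\ldots,v_N\in\Z_6^h$ such that $\ip{u_i}{v_i}=0$ for all $i$, and $\ip{u_i}{v_j}\in\{1,3,4\}$ for all $i\ne j$.
\end{lemma}

\begin{lemma}\label{lem-select}
Let $N$ and $h$ be as in Lemma~\ref{lem-mv}, and let $L\triangleq288h+108$. There are balanced maps $\Lambda_{T,J}:\Z_6^L\to\Z_3$, indexed by $T\in\T^N$ and $J\in\rng{N}$, with the following property. Let the $X$-encoder hold any $T$ and $\alpha\in\Z_6$, and let the $Y$-encoder hold any $J$ and $\omega:\T\times\Z_6\to\Z_3$. Using $O(L)$ private uniform symbols, they can compute their inputs to $L$ lookups whose vector of values is uniform on $\Lambda_{T,J}^{-1}(\omega(T_J,\alpha))$.
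\end{lemma}
\begin{IEEEproof}
We start from the identity behind \cite{DG,LVW}. For $\tau\in\T$ and $b\in\Z_6^h$, define
\begin{align}
F_\tau(b)\triangleq(-1)^{\ip{b}{v_J}}\sum_{j:\,T_j=\tau}\big(1-\ip{u_J}{v_j}\big)(-1)^{\ip{b}{v_j}}\ \in\Z_3.
\end{align}
The term $j=J$, if present, contributes $1$. The terms with $\ip{u_J}{v_j}\in\{1,4\}$ vanish modulo $3$. The terms with $\ip{u_J}{v_j}=3$ change sign when $b$ is replaced by $b+u_J$. Hence $F_\tau(b)+F_\tau(b+u_J)=2\cdot\mathbf 1\{T_J=\tau\}$. As $-2=1$ in $\Z_3$, we obtain
\begin{align}
(-1)^sF_\tau(b)=F_\tau(b+s\,u_J)+s\,\mathbf 1\{T_J=\tau\},\qquad s\in\{0,1\}.\label{eq-id}
\end{align}

For each $\tau\in\T$, the $Y$-encoder draws $r_\tau\sim\unif(\Z_6)$, and picks bits $s_{\tau,1},s_{\tau,2}$, as functions of $r_\tau$, with $s_{\tau,1}+s_{\tau,2}\equiv r_\tau\pmod3$. The $X$-encoder draws $b_{\tau,1},b_{\tau,2}\sim\unif(\Z_6^h)$. All draws are independent. Represent the values of $\omega$ by $0,1,2\in\Z_6$. The first $36+72h$ lookups deliver the coordinates of
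\begin{align}
a_\tau\triangleq\omega(\tau,\alpha)+r_\tau,\qquad c_{\tau,e}\triangleq b_{\tau,e}+s_{\tau,e}\,u_J,\qquad\tau\in\T,\ e\in\{1,2\}.
\end{align}
Each coordinate is a function, known to the $Y$-encoder, of one symbol known to the $X$-encoder, so it is the value of a lookup. The collection $(a,c)$ is a bijective function of $(r,b)$, and is thus uniform. The remaining lookups convey
\begin{align}
y\triangleq\sum_{\tau,e}(-1)^{s_{\tau,e}}F_\tau(b_{\tau,e})\stackrel{\eqref{eq-id}}{=}\sum_{\tau,e}F_\tau(c_{\tau,e})+a_{T_J}-\omega(T_J,\alpha)\ \in\Z_3.\label{eq-y}
\end{align}

To convey $y$, identify $\Z_6$ as a set with the symmetric group $S_3$. Let $\rho$ and $\sigma$ generate $S_3$, with $\rho^3=\sigma^2=1$ and $\sigma\rho\sigma=\rho^{-1}$. Fix $(\tau,e)$, and write $b=b_{\tau,e}$ and $s=s_{\tau,e}$. The $X$-encoder knows $H\triangleq\sum_{j:T_j=\tau}(-1)^{\ip{b}{v_j}}(1,v_j)\in\Z_6^{h+1}$, and the $Y$-encoder knows $U\triangleq(-1)^s(1,-u_J)\in\Z_6^{h+1}$. Since $(-1)^sF_\tau(b)=(-1)^{\ip{b}{v_J}}\ip{U}{H}$, we have
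\begin{align}
\rho^{(-1)^sF_\tau(b)}=\prod_{i=1}^h\sigma^{b_iv_{J,i}}\ \prod_{i=1}^{h+1}\rho^{U_iH_i}\ \prod_{i=1}^h\sigma^{b_iv_{J,i}}.
\end{align}
Concatenating these products over the $72$ pairs $(\tau,e)$ gives $\rho^y=g_1\cdots g_G$ with $G=72(3h+1)$. Each $g_i$ is again a function, known to the $Y$-encoder, of one symbol known to the $X$-encoder.

We randomize this product as in \cite{Kil}. The $Y$-encoder sets $\xi_0=1$, and independently draws $\xi_1,\ldots,\xi_{G-1}\sim\unif(S_3)$ and $\xi_G\sim\unif(\{1,\sigma\})$. The last $G$ lookups deliver $g_i'\triangleq\xi_{i-1}^{-1}g_i\xi_i$. Given $(r,b)$, the tuple $g'$ is uniform among the tuples whose product lies in $\rho^y\{1,\sigma\}$.

For an arbitrary tuple $g'\in S_3^G$, let $y(g')$ be the unique element of $\Z_3$ with $g_1'\cdots g_G'\in\rho^{y(g')}\{1,\sigma\}$. Define
\begin{align}
\Lambda_{T,J}(a,c,g')\triangleq\sum_{\tau,e}F_\tau(c_{\tau,e})+a_{T_J}-y(g')\ \in\Z_3.
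\end{align}
This map depends only on $(T,J)$, and it is balanced because $y(\cdot)$ is. We have seen that $(a,c)$ is uniform. By \eqref{eq-y}, given $(a,c)$, the tuple $g'$ is uniform among the $2\cdot6^{G-1}$ solutions of $\Lambda_{T,J}(a,c,g')=\omega(T_J,\alpha)$. Hence $(a,c,g')$ is uniform on the stated set, and it has $36+72h+G=L$ coordinates.
\end{IEEEproof}

\begin{lemma}[cf.\ {\cite[Lemma 4]{VKB}}]\label{lem-sim}
Let $p$ be a pmf on $S$ points, and let $V$ be a finitely valued random variable whose atoms have probability at most $\vartheta$. Then some function $f$ satisfies $\mathbb V(Q_{f(V)},p)\le S\vartheta$.
\end{lemma}
\begin{IEEEproof}
Partition $[0,1)$ into half-open intervals according to $p$, and again according to the pmf of $V$. Map each value of $V$ to the point whose interval contains the left endpoint of that value's interval. This moves each endpoint of the first partition to the right by at most $\vartheta$. So each of the $S$ probabilities changes by at most $\vartheta$.
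\end{IEEEproof}

\end{document}
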